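# How Far Can the Recession Cone Be Enlarged? Sharp Thresholds for Testing the Boundedness of a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be a closed convex set containing the unit ball, given by membership oracles for $K$ and for its recession cone. Suppose that the cone has width at least $\tau$ and that $K$ lies within distance $\mu$ of the cone's $\epsilon$-enlargement. Belloni showed that if $\epsilon=\tau/4n$, unboundedness can be detected with a number of oracle calls polynomial in $n$ and $\ln(\mu/\tau)$. We determine how far $\epsilon$ can be increased.

For the Euclidean norm, $n\ge3$, $\epsilon\le1/2$ and $\tau\le\tau_0<1/\sqrt2$, the randomized query complexity is
$$(1+\epsilon^2/\tau^2)^{\Theta(n)},$$
up to a factor polynomial in $n$ and $\ln(\mu/\tau\epsilon)$. Thus polynomial bounds extend exactly to $\epsilon=O(\tau\sqrt{\ln n/n})$, whereas norm-induced densities can fail to reach the cone beyond $\epsilon=O(\tau\ln n/n)$. As $n\to\infty$, the exponent $\Theta(n)$ is $(1/2+o(1))n$ if $\tau$ and $\epsilon/\tau$ tend to $0$, or if $\epsilon/\tau\to\infty$. The restriction on the width is sharp: for $\tau\ge1/\sqrt2$, polynomially many calls suffice for every $\epsilon\le1/2$.

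For an arbitrary norm, with $\tau\le1/9$ and $\epsilon\le\tau/4$, we bound the complexity from both sides, up to polynomial factors, by the number of vertices needed to approximate the unit ball within a factor $\Theta(\tau/\epsilon)$.

*Key words:* unbounded convex sets; recession cone; membership oracle; lower bounds; approximation by polytopes

*MSC Subject Classification:* Primary: 52A20, 90C60; Secondary: 52A27, 90C25

## 1. Introduction

Seen from far away, an unbounded closed convex set $K$ resembles its recession cone $C_K$. Belloni [4, Theorem 2.2] made this precise: for each $\epsilon>0$ there is a radius $R_\epsilon$ with
$$K\subseteq C_K^\epsilon+B(0,R_\epsilon), \tag{1}$$
where $C_K^\epsilon$ consists of the rays whose unit direction is within $\epsilon$ of $C_K$. He then tested boundedness by sampling from the norm-induced densities $f_t\propto 1_K(x)e^{-t\|x\|^p}$. If $B(0,r)\subseteq K$ and $C_K$ has width $\tau$, his algorithm finds a recession direction with a number of membership calls polynomial in $n$ and $\ln(R_\epsilon/r\tau)$, where $\epsilon=\tau/4n$ [4, Theorem 4.1].

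The strength of this guarantee depends on $\epsilon$. When $\epsilon$ decreases by any amount, $R_\epsilon$ can grow by an arbitrarily large factor (Section 2). A guarantee for a larger $\epsilon$ therefore does not follow from improving the polynomial. We ask for the largest $\epsilon$ for which $R_\epsilon$ still gives a polynomial bound.

For the Euclidean norm and widths bounded below $1/\sqrt2$, the answer is $\epsilon\asymp\tau\sqrt{\ln n/n}$. A deterministic algorithm reaches this threshold. No randomized algorithm passes it, even when $R_\epsilon=r$ and no certificate is required. When $\tau$ and $\epsilon/\tau$ tend to zero, the cost is $\exp((1/2+o(1))n\epsilon^2/\tau^2)$ up to polynomial factors, while sampling from $f_t$ can take $\exp(\Omega(n\epsilon/\tau))$ trials. At width $1/\sqrt2$, the width of the second-order cone, the obstruction disappears for all $\epsilon\le1/2$.

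For $\tau\le1/9$ and $\epsilon\le\tau/4$ we also treat arbitrary norms. There the largest enlargement that works for all norms is of order $\tau/\sqrt n$. As in [4], a test must be correct on bounded sets without being told their size. Our lower bounds use this requirement.

Since [4], the cost of optimizing through a membership oracle has been reduced to nearly $n^2$ calls by Lee, Sidford and Vempala [10], and Vempala [13] has proved a nearly matching lower bound. These results concern the degree of the polynomial. We know of no earlier work on the admissible size of $\epsilon$.

The closest techniques come from the approximation of radii. Following Bárány and Füredi [2] and Lovász and Simonovits [11], Brieden et al. [5] showed that the best polynomial-time approximation factor for the Euclidean diameter and inradius has order $\sqrt{n/\ln n}$. We borrow two ideas from that work: replacing a ball by a polytope with few vertices, and hiding part of a body in a random cap. Its lower bounds concern the estimation of a number, and do not by themselves make a point hard to find. For example, the incenter of an origin-symmetric body is known even when its inradius is not. Here we must hide every nonzero point of a cone while keeping that cone close to the visible set. The sharp constants $1/2$ and $1/\sqrt2$ come from pinching the cone along a random subspace.

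Section 2 locates the limit of the sampling approach. Section 3 gives the model, an algorithm and the main theorems. Sections 4 and 5 establish the upper and lower bounds, and Section 6 combines them. Appendix A contains the polytope estimates.

### 1.1 Definitions and notation

Throughout, $n\ge2$. We write $\|\cdot\|$ for a norm on $\mathbb R^n$, $B$ for its unit ball, $B(x,r)=x+rB$, and $\|\cdot\|_*$ for the dual norm. The Euclidean norm and ball are $|\cdot|$ and $B_2$. For a closed convex cone $C$, put
$$C^*=\{a:\langle a,x\rangle\ge0\ \text{ for all }x\in C\},\qquad C^\epsilon=\{x:\operatorname{dist}(x,C)\le\epsilon\|x\|\}.$$
As in [4], $C^\epsilon$ need not be convex. The cone $C$ has *width at least* $\tau\in(0,1]$ if $B(z,\tau)\subseteq C$ for some unit vector $z$.

For $0<\eta<1$, let $N(\eta)$ be the least $m$ for which there are $v_1,\dots,v_m\in B$ with
$$\eta B\subseteq\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}. \tag{2}$$
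Equivalently, $\max_i|\langle a,v_i\rangle|\ge\eta$ whenever $\|a\|_*=1$.

Let $\sigma_k(b)$ be the normalized measure of a cap of angular radius $\arcsin b$ on the Euclidean unit sphere of $\mathbb R^k$. We have $\sigma_1(b)=1/2$. For $k\ge2$, $\sigma_k(b)$ is proportional to $b^{k-1}\int_0^1t^{k-2}(1-b^2t^2)^{-1/2}dt$. Hence
$$\sigma_k(b)/b^{k-1}\ \text{ is nondecreasing on }(0,1)\text{ and lies in }[1/2k,\,1/2]. \tag{3}$$
The two bounds come from the limits at $b=0$ and $b=1$, using $\operatorname{Vol}(B_2^k)\le2\operatorname{Vol}(B_2^{k-1})$.

### 1.2 Results used from the literature

In (F1) and (F2), $G\subset\mathbb R^d$ is a convex body given by a membership oracle, together with $x_0,r_0,R_0$ such that $x_0+r_0B_2\subseteq G\subseteq x_0+R_0B_2$.

**(F1)** [8, Theorem 4.3.13] Given a $1$-Lipschitz convex function $f$ and $0<\delta<R_0$, a deterministic algorithm finds $x\in G$ with $f(x)\le\min_Gf+\delta$. The number of calls is polynomial in $d$, $\ln(R_0/r_0)$ and $\ln(R_0/\delta)$. (The nearly feasible point of [8] becomes feasible after a slight contraction towards $x_0$.)

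**(F2)** ([12], after the rounding of [8, Section 4.6].) One can sample within total variation distance $\delta$ of the uniform law on $G$ with a number of calls polynomial in $d$, $\ln(R_0/r_0)$ and $\ln(1/\delta)$.

**(F3)** [6, Lemma 2.2] Let $\Pi$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace of $\mathbb R^d$, where $k<d$. For a unit vector $w$ and $\beta>1$,
$$\Pr(|\Pi w|^2\ge\beta k/d)\le\exp\big(\tfrac k2(1-\beta+\ln\beta)\big).$$

**(F4)** [3, Corollary 1.3] For every sufficiently large integer $k$ and all $n>n_0(k)$, every norm on $\mathbb R^n$ satisfies $N(\sqrt{k/n})\le4\binom{n+k}{k}$.

## 2. Enlargements and the limit of concentration

We rescale so that $r=1$.

**DEFINITION 2.1** For $\tau\in(0,1]$, $\epsilon\in(0,1/2]$ and $\mu\ge1$, let $\mathcal K(\tau,\epsilon,\mu)$ be the class of closed convex sets $K$ such that $C_K$ has width at least $\tau$ and
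$$B\subseteq K\subseteq C_K^\epsilon+\mu B .$$
We always write $\kappa=\epsilon/\tau$.

Our deterministic algorithms use (1) only through the following inequality.

**LEMMA 2.1** *Let $K\in\mathcal K(\tau,\epsilon,\mu)$, and let $a\in C_K^*$ with $\|a\|_*=1$. Then $\langle a,x\rangle\ge-\operatorname{dist}(x,C_K)\ge-\epsilon\|x\|-2\mu$ for all $x\in K$.*

**PROOF.** The first inequality holds because $a\in C_K^*$. For the second, choose $y\in C_K^\epsilon$ with $\|x-y\|\le\mu$. Then $\operatorname{dist}(x,C_K)\le\epsilon(\|x\|+\mu)+\mu$. $\square$

Our examples follow one cone up to a large radius and a smaller cone afterwards.

**LEMMA 2.2** *Let $C\subseteq D\subseteq C^\epsilon$, where $C$ and $D$ are closed convex cones and $C$ has width at least $\tau$. For $L\ge1$, the set*
$$K_L=B+(D\cap LB)+C$$
*belongs to $\mathcal K(\tau,\epsilon,1)$, has recession cone $C$, and agrees with $D+B$ on $(L-1)B$.*

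**PROOF.** The sum of a compact convex set and $C$ is closed and convex, with recession cone $C$. Also $B\subseteq K_L\subseteq D+B\subseteq C^\epsilon+B$. Finally, if $\|x\|\le L-1$ and $x\in y+B$ with $y\in D$, then $y\in D\cap LB$, so $x\in K_L$. $\square$

The concentration result [4, Theorem 3.2] gives a value of $t$, depending only on $n,p,\tau$ and $R_\epsilon$, at which $X_t\sim f_t$ falls in $C_K$ with constant probability when $\kappa=O(1/n)$. The next theorem shows that this range cannot be extended. Even inverse-polynomial probability requires $\kappa=O(\ln n/n)$.

**THEOREM 2.1** *Consider the Euclidean norm, $\tau\le1/\sqrt2$ and $\epsilon\le1/2$. For every $p>0$ and $t_*>0$ there is $K\in\mathcal K(\tau,\epsilon,1)$ such that*
$$\Pr(X_t\in C_K)\le2(1+\kappa/4)^{-(n-1)}\quad\text{for all }t\ge t_* .$$

**PROOF.** Let $\theta=\arcsin\tau$ and $\phi=\arcsin\epsilon$. Let $C$ and $D=C^\epsilon$ be coaxial circular cones of half-angles $\theta$ and $\theta+\phi\le75^\circ$, and take $K=K_L$. Note that $\sin(\theta+\phi)\ge\tau+\phi\cos75^\circ\ge\tau+\epsilon/4$.

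Given $|X_t|=\rho\le L$, the point $X_t$ is uniform on a subset of the sphere that contains the cap cut out by $D$. By (3), it lies in $C$ with probability at most $(1+\kappa/4)^{-(n-1)}$. Since $B\subseteq K$, for $t\ge t_*$ we also have
$$\Pr(|X_t|>L)\le\frac1{\operatorname{Vol}(B)}\int_{|x|>L}e^{-t_*(|x|^p-1)}dx,$$
which tends to zero as $L\to\infty$. $\square$

In this example (1) holds with $R_\epsilon=1$. For every $\epsilon'<\epsilon$, the least valid $R_{\epsilon'}$ tends to infinity with $L$.

## 3. Testing boundedness under a larger enlargement

### 3.1 The model and the complexity measure

An algorithm has membership oracles for a closed convex set $K\supseteq B$ and for $C_K$. It may query arbitrary real points, and we count the calls to both oracles.

**DEFINITION 3.1** $Q(\tau,\epsilon,\mu)$ is the least $T$ for which some randomized algorithm has both of the following properties.

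(a) On every bounded $K$, it answers "unbounded" with probability at most $1/3$.

(b) On every $K\in\mathcal K(\tau,\epsilon,\mu)$, it answers "unbounded" within $T$ calls with probability at least $2/3$.

The algorithm may depend on the norm and on all the parameters. Clearly $Q\ge1$, and $Q$ is nondecreasing in $\epsilon$ and $\mu$. We write
$$\mathrm{poly}=\big(n\ln(3\mu/\tau\epsilon)\big)^{O(1)},$$
with an absolute constant in the exponent. In this notation, [4, Theorem 4.1(i)] gives $Q(\tau,\tau/4n,\mu)\le\mathrm{poly}$ for the Euclidean norm. Any version of that theorem with a larger enlargement would bound $Q$ in the same way.

### 3.2 The algorithm and the main results

The center of a large ball inside $K$ has a direction that survives the passage from $C_K^\epsilon$ to $C_K$. Containment of a ball is hard to test, so we inscribe a polytope instead. By John's theorem we may choose coordinates with $B_2\subseteq B\subseteq\sqrt nB_2$. All optimizations below use (F1).

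> **Inscribed Polytope Algorithm**
>
> **Input:** $v_1,\dots,v_m\in B$ satisfying (2). Set $\rho\leftarrow2$.
>
> **Step 1.** (Bounded case) Maximize each of $\pm x_1,\dots,\pm x_n$ over $K\cap\rho B_2$ to accuracy $1$. If all values are below $\rho/\sqrt n-1$, answer "bounded" and **stop**.
>
> **Step 2.** (Inscribe) Maximize $s$ to accuracy $1/\rho$ over
> $$G_\rho=\{(x,s):\ \|x\|\le1,\ \ 0\le s\le1,\ \ \rho(x\pm sv_i)\in K\text{ for all }i\}.$$
> Let $(x,s)$ be the result. If $x=0$, replace it by any nonzero vector.
>
> **Step 3.** (Unbounded case) If $x\in C_K$, answer "unbounded", report $x$ and **stop**.
>
> **Step 4.** (Rescale) Set $\rho\leftarrow\rho^2$ and return to Step 1.

This algorithm does not need to know $\tau$, $\epsilon$ or $\mu$. It provides the upper bounds for $\kappa\le1/4$ in Theorem 3.1(i), (ii) and in Theorem 3.2.

**THEOREM 3.1** *Consider the Euclidean norm, with $n\ge3$, $\epsilon\le1/2$ and $\mu\ge1$. Put $Q=Q(\tau,\epsilon,\mu)$ and $\Lambda=\frac n2\ln(1+\kappa^2)$.*

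*(i) For every $\tau_0<1/\sqrt2$ there is $c>0$ such that, for all $\tau\le\tau_0$,*
$$c\,e^{c\Lambda}\le Q\le e^{O(\Lambda)}\,\mathrm{poly}.$$

*(ii) For every $\delta\in(0,1)$ there are $c,\gamma>0$ such that, if $\max\{\tau,\kappa\}\le\gamma$ or $\min\{n,\kappa\}\ge1/\gamma$,*
$$c\,e^{(1-\delta)\Lambda}\le Q\le e^{(1+\delta)\Lambda}\,\mathrm{poly}.$$

*(iii) If $\tau\ge1/\sqrt2$, then $Q\le(n\ln3\mu)^{O(1)}$.*

**THEOREM 3.2** *For every norm, and all $\tau\le1/9$, $\kappa\le1/4$ and $\mu\ge1$,*
$$\frac{N(\kappa/180)}{6n\ln(180/\kappa)}\ \le\ Q(\tau,\epsilon,\mu)\ \le\ N(\kappa+2\kappa^2)\,\mathrm{poly}.$$

All the upper bounds are attained by algorithms that output a nonzero element of $C_K$, confirmed by the oracle.

**COROLLARY 3.1** *Let the parameters depend on $n$, with $\epsilon\le1/2$ and $\ln(\mu/\tau\epsilon)\le n^{O(1)}$. Call the problem tractable if $Q\le n^{O(1)}$.*

*(i) For the Euclidean norm and $\tau\le\tau_0<1/\sqrt2$, it is tractable if and only if $\kappa=O(\sqrt{\ln n/n})$.*

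*Assume next that $\tau\le1/9$ and $\kappa\le1/4$.*

*(ii) If $\kappa=O(1/\sqrt n)$, it is tractable for every sequence of norms. If $\kappa\sqrt n\to\infty$, there is a sequence of norms for which it is not.*

*(iii) For the $\ell_q$ norm with fixed $q\in[1,\infty]$, it is tractable if and only if $\kappa=O\big((\ln n/n)^{\min\{1/2,\,1-1/q\}}\big)$.*

These statements are proved in Section 6, using the next two sections.

## 4. Upper bounds

### 4.1 Small enlargements

**LEMMA 4.1** *The Inscribed Polytope Algorithm never gives a wrong answer. If $K\subseteq RB$, it stops within $m(n\ln3R)^{O(1)}$ calls. If $K\in\mathcal K(\tau,\epsilon,\mu)$ and*
$$g:=\eta\tau(1-\epsilon)-\epsilon>0,$$
*it stops within $m(n\ln(3\mu/g))^{O(1)}$ calls.*

**PROOF.** If Step 1 stops, then $K$ has no point with $|x|=\rho$. Since $K$ is convex and contains $0$, it is bounded. If Step 3 stops, then $K$ is unbounded.

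The convex body $G_\rho$ contains $\frac1{2\rho}B\times[0,\frac1{2\rho}]$ and lies in $B\times[0,1]$. Testing membership in it costs at most $2m$ calls. By (F1), one iteration therefore costs $m(n\ln3\rho)^{O(1)}$ calls. If $K\subseteq RB$, Step 1 stops once $\rho>nR+\sqrt n$.

Now let $K\in\mathcal K(\tau,\epsilon,\mu)$. It suffices to show that Step 3 stops once $\rho\ge4\mu/g$. This is clear if $C_K=\mathbb R^n$, so assume otherwise.

Choose a unit vector $z$ with $B(z,\tau)\subseteq C_K\subseteq K$. Then $(z,\tau)\in G_\rho$, so Step 2 finds $(x,s)$ with $s\ge\tau-1/\rho$. By (2) and convexity, $\rho B(x,\eta s)\subseteq K$.

Let $a\in C_K^*$ with $\|a\|_*=1$, and choose a unit vector $e$ with $\langle a,e\rangle=1$. Lemma 2.1, applied to $\rho(x-\eta se)$, gives
$$\langle a,x\rangle-\eta s\ge-\epsilon(1+\eta s)-2\mu/\rho .$$
Consequently
$$\langle a,x\rangle\ge\eta s(1-\epsilon)-\epsilon-2\mu/\rho\ge g-3\mu/\rho>0 .$$
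This holds for every such $a$, and at least one exists. Hence $x\ne0$ and $x\in C_K^{**}=C_K$. $\square$

For $\kappa\le1/4$, take $\eta=\kappa+2\kappa^2\le3/8$. Since $\epsilon\le\kappa$, we have $g\ge\epsilon\kappa(1-2\kappa)\ge\epsilon^2/2$. Thus, for every norm,
$$Q(\tau,\epsilon,\mu)\le N(\kappa+2\kappa^2)\,\mathrm{poly}\qquad(\kappa\le1/4). \tag{4}$$

### 4.2 Large enlargements

For large $\kappa$ we use sampling, with the volume comparison of [4, Lemma 2.2].

**LEMMA 4.2** *For the Euclidean norm, $Q(\tau,\epsilon,\mu)\le(1+4\kappa)^n\,\mathrm{poly}$.*

**PROOF.** Put $\rho=2\mu/\epsilon$ and $M=C_K\cap\rho B$. By the proof of Lemma 2.1, each point of $K\cap\rho B$ is within $2\epsilon\rho$ of its projection onto $C_K$, and that projection lies in $M$. The convex set $M$ contains a ball of radius $\rho\tau/2$. Hence $K\cap\rho B\subseteq M+2\epsilon\rho B$ lies in a translate of $(1+4\kappa)M$.

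A uniform point of $K\cap\rho B$ is therefore in $C_K\setminus\{0\}$ with probability at least $(1+4\kappa)^{-n}$. Apply (F2) with $\delta$ equal to half this number, and test $\lceil4(1+4\kappa)^n\rceil$ independent samples. One of them succeeds with probability at least $1-e^{-2}$. $\square$

### 4.3 Wide recession cones

If $\tau\ge1/\sqrt2$, then $C_K^*\subseteq C_K$, so the inner normals of $K$ are recession directions. Normals can only be computed approximately. We make room for the error by adding two normals that are far apart. Put $\xi=1/(5\sqrt n)$ and $\zeta=\xi^2/50$.

**LEMMA 4.3** *Consider the Euclidean norm and $K\in\mathcal K(\tau,\epsilon,\mu)$. Given a unit vector $v\notin C_K$, one can compute a list of at most $2n$ unit vectors with $(n\ln3\mu)^{O(1)}$ calls, such that some member is within $\zeta$ of a unit vector $a\in C_K^*$ satisfying $|a-v|\ge\xi$.*

**PROOF.** Complete $v$ to an orthonormal basis $v,f_2,\dots,f_n$, and consider the $2n-1$ points
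$$q=4\mu(v+4\sqrt n\,f),\qquad f\in\{v,\pm f_2,\dots,\pm f_n\}.$$
Each satisfies $|q|\le20\mu\sqrt n$ and $\langle v,q\rangle\ge\xi|q|$.

We first show that one of them is at distance at least $1$ from $K$. Since $v\notin C_K$, there is a unit vector $b\in C_K^*$ with $\langle b,v\rangle<0$. By Lemma 2.1, the $\frac32$-Lipschitz function $\langle b,x\rangle+|x|/2+2\mu$ is nonnegative on $K$. At $x_0=4\mu(v-4b)$ it is at most $-16\mu+10\mu+2\mu=-4\mu$. Thus $\operatorname{dist}(x_0,K)\ge1$.

In the chosen basis, $-b$ has positive first coordinate and $\ell_1$ norm at most $\sqrt n$. So $x_0$ is a convex combination of the points $q$ and of $4\mu v$, which is itself a midpoint of two of them. Since $\operatorname{dist}(\cdot,K)$ is convex, some $q$ has $\operatorname{dist}(q,K)\ge1$.

Let $q^*$ be the projection of this $q$ onto $K$, and put $a=(q^*-q)/|q^*-q|$. Then $\langle a,x-q^*\rangle\ge0$ for all $x\in K$. Taking $x\in q^*+C_K$ gives $a\in C_K^*$. Taking $x=0$ gives $\langle a,q\rangle<0$. Hence $|a-v|\ge\langle v-a,q\rangle/|q|\ge\xi$.

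To form the list, use (F1) for each $q$ to minimize $|x-q|$ over $K\cap20\mu\sqrt n\,B$. This set contains $q^*$, because $|q^*|\le|q|$. Every $x\in K$ satisfies $|x-q^*|^2\le|x-q|^2-|q^*-q|^2$, so an accuracy inverse-polynomial in $n\mu$ ensures $|x-q^*|\le\zeta/2$. List $(x-q)/|x-q|$ whenever $x\ne q$. For the point $q$ found above, this vector is within $\zeta$ of $a$. $\square$

**COROLLARY 4.1** *For the Euclidean norm and $\tau\ge1/\sqrt2$, a nonzero element of $C_K$ can be found deterministically with $(n\ln3\mu)^{O(1)}$ calls for every $K\in\mathcal K(\tau,\epsilon,\mu)$.*

**PROOF.** Test an arbitrary unit vector. If it is not in $C_K$, compute its list and test every member $v_1$. If none of them is in $C_K$, compute the list of each $v_1$, and test $v_1+v_2$ for every member $v_2$.

By Lemma 4.3, for one of these pairs both vectors are within $\zeta$ of unit vectors of $C_K^*$, and $|v_1-v_2|\ge\xi-\zeta\ge\xi/2$. Let $B(z,\tau)\subseteq C_K$ with $|z|=1$. Every unit vector $a\in C_K^*$ has $\langle a,z\rangle\ge\tau$. Therefore $\langle v_1+v_2,z\rangle\ge\sqrt2-2\zeta>0$, and
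$$\langle v_1+v_2,z\rangle^2\ge2-4\sqrt2\,\zeta\ge2-\xi^2/8\ge\tfrac12|v_1+v_2|^2 .$$
So $v_1+v_2$ is nonzero and makes an angle of at most $45^\circ$ with $z$. It lies in the cone generated by $B(z,\tau)$. $\square$

## 5. Lower bounds: hiding the recession cone

### 5.1 A reduction to random cones

We look for a random cone $D$ that is hard to distinguish from a fixed cone $V$, together with a subcone $C$ that is close to $D$ but misses any given point.

**LEMMA 5.1** *Let $V$ be a closed convex cone, and let $(C,D)$ be a random pair of cones satisfying the hypotheses of Lemma 2.2. Suppose that*

*(H1) $\Pr(v\notin D)\le\omega$ for each $v\in V$;*

*(H2) $\Pr(a\notin D^*)\le\omega$ for each $a\in V^*$;*

*(H3) $\Pr(x\in C)\le\omega$ for each $x\ne0$.*

*Then $Q(\tau,\epsilon,1)\ge1/(3\omega)$.*

**PROOF.** We first check that $V+B$ and $D+B$ disagree at a fixed point $x$ with probability at most $\omega$. If $x\in v+B$ with $v\in V$, this follows from (H1). Otherwise, separation gives $a\in V^*$ with $\|a\|_*=1$ and $\langle a,x\rangle<-1$. Then $x\notin D+B$ whenever $a\in D^*$, and (H2) applies.

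Take an algorithm satisfying Definition 3.1 with budget $T$. In its *reference run*, answer the first $T$ calls as if the set were $V+B$ and the recession cone were $\{0\}$. This run depends only on the algorithm's coins. Given $\delta>0$, choose $L$ so that the event $E$, that all its queries have norm at most $L-1$, has probability at least $1-\delta$.

On $E$, the reference run agrees with the run on the bounded set $B+(V\cap LB)$. By (a), the probability that $E$ occurs and the reference run answers "unbounded" is at most $1/3$.

Now draw $(C,D)$ independently of the coins, and run the algorithm on $K_L$. Fix coins in $E$. The reference queries are then fixed points. By Lemma 2.2, the first paragraph and (H3), each reference answer is wrong for $K_L$ with probability at most $\omega$. If none is wrong, the two runs coincide for $T$ calls. Hence (b) gives
$$2/3\le1/3+\delta+T\omega .$$
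Let $\delta\to0$. $\square$

**REMARK 5.1** The radius $L$ depends on the algorithm, but the parameters $\tau$, $\epsilon$ and $\mu=1$ do not. For algorithms whose queries have norm at most $2^\ell$, one may take $L=2^\ell+1$.

### 5.2 The Euclidean norm

For $\alpha\in(0,1)$ put $\psi(\alpha)=1-\alpha-\alpha\ln(1/\alpha)$. This function is positive and decreasing, and it tends to $1$ as $\alpha\to0$.

**LEMMA 5.2** *Consider the Euclidean norm. Let $\lambda>0$, $\eta\in(0,1]$ and $b\in(\tau,1)$ satisfy*
$$\eta\lambda<\epsilon,\qquad\lambda\sqrt{1-\tau^2/b^2}\ \ge\ \tau\sqrt{1+\lambda^2}+\eta\tau/b . \tag{5}$$
*Then, for every $\alpha\in(0,1)$,*
$$Q(\tau,\epsilon,1)\ge\frac{b^2}3\exp\Big(\eta^2(n-1)\min\big\{\alpha\ln\tfrac1b,\ \tfrac12\psi(\alpha)\big\}\Big). \tag{6}$$
*If $\eta=1$, then also $Q(\tau,\epsilon,1)\ge\frac13b^{-(n-2)}$.*

**PROOF.** Fix a unit vector $z$, let $H=z^\perp$, and write points as $x=sz+w$ with $w\in H$. Put
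$$V=\{sz+w:|w|\le\lambda s\},\qquad\text{so that}\qquad V^*=\{sz+w:\lambda|w|\le s\}.$$
Let $1\le k\le n-1$. Choose a uniformly random $k$-dimensional subspace $U\subseteq H$, and then a uniformly random unit vector $u\in U$. Let $\Pi$ be the orthogonal projection onto $U$.

Fix $h\in(0,\lambda)$ with $\eta\lambda+2h\le\epsilon$, and define
$$\begin{aligned}
y&=\sqrt{1-\tau^2/b^2}\;z+(\tau/b)u,\\
A&=\{tx:\ t\ge0,\ x\in B(y,\tau)\},\\
W&=\{s(z+hu+w):\ s\ge0,\ w\in H\cap U^\perp,\ |w|\le\lambda-h\},\\
V'&=\{sz+w\in V:\ |\Pi w|\le\eta\lambda s\},\\
C&=A+W,\qquad D=C+V'.
\end{aligned}$$
The cone $V'$ will contain most of $V$, although it is thin in the directions of $U$. The cone $W$ is a slightly tilted flattening of $V'$, and $A$ supplies the width.

By (5), $\langle y,z\rangle>\tau$. So each of $A$, $W$ and $V'$ is the cone over a compact convex subset of the hyperplane $s=1$. It follows that $C$ and $D$ are closed convex cones contained in $\{s\ge0\}$. Since $|y|=1$, the width of $C$ is at least $\tau$.

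*The inclusion $D\subseteq C^\epsilon$.* Let $x=c+v$, where $c\in C$ and $v=s(z+w)\in V'$. The point
$$v'=s\big(z+hu+(1-h/\lambda)(w-\Pi w)\big)$$
lies in $W$, and $|v-v'|\le s(\eta\lambda+2h)\le\epsilon s$. Since $s\le\langle z,x\rangle\le|x|$, the point $c+v'\in C$ is within $\epsilon|x|$ of $x$.

*Conditions (H1) and (H2).* Let $\omega_0=\Pr(|\Pi w|>\eta|w|)$, which is the same for every nonzero $w\in H$. If $sz+w\in V$ and $|\Pi w|\le\eta|w|$, then $sz+w\in V'\subseteq D$. So (H1) holds with $\omega_0$.

Next let $a=sz+w\in V^*$, and suppose that $|\Pi w|\le\eta|w|$. The functional $a$ is nonnegative on $W$ and $V'$, since both lie in $V$. Its minimum on $B(y,\tau)$ is
$$\langle a,y\rangle-\tau|a|\ \ge\ \frac s\lambda\Big(\lambda\sqrt{1-\tau^2/b^2}-\frac{\eta\tau}b-\tau\sqrt{1+\lambda^2}\Big)\ \ge\ 0 .$$
Hence $a\in D^*$, and (H2) holds with $\omega_0$.

*Condition (H3).* The projection $\Pi A$ is the circular cone in $U$ with axis $u$ and half-angle $\arcsin b$, and $\Pi W$ is its axis. Moreover, $\langle u,\cdot\rangle$ is strictly positive on $A\setminus\{0\}$ and on $W\setminus\{0\}$. Thus $x\in C\setminus\{0\}$ forces $\Pi x\ne0$ and forces the angle between $u$ and $\Pi x$ to be at most $\arcsin b$. Conditioning on $U$ and using (3), we obtain $\Pr(x\in C)\le b^{k-1}$ for each $x\neq0$.

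Lemma 5.1 therefore applies with $\omega=\max\{\omega_0,b^{k-1}\}$. If $\eta=1$, then $\omega_0=0$, and $k=n-1$ gives the last assertion.

For (6), put $m=\eta^2(n-1)$. If $\alpha m<1$, the right side of (6) is below $1$ and there is nothing to prove. Otherwise take $k=\lfloor\alpha m\rfloor<n-1$. Then $b^{k-1}\le b^{\alpha m-2}$. Applying (F3) with $\beta=m/k$ gives $\omega_0\le e^{-m\psi(k/m)/2}\le e^{-m\psi(\alpha)/2}$. $\square$

### 5.3 Arbitrary norms

Without rotations, we obtain a suitable random functional from the definition of $N$. Fix $z$ and $z^*$ with $\|z\|=\|z^*\|_*=\langle z^*,z\rangle=1$, and let $H=\ker z^*$ carry the induced norm. Each $x$ can be written as $sz+w$, where $w\in H$, $|s|\le\|x\|$ and $\|w\|\le2\|x\|$.

**LEMMA 5.3** *For $\eta\in(0,1)$ there is a random functional $a$ of norm one on $H$ such that, for every nonzero $w\in H$,*
$$\Pr\big(|\langle a,w\rangle|\ge\eta\|w\|\big)\le\frac{2n\ln(5/\eta)}{N(\eta/5)} .$$

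**PROOF.** Let $\mathcal A_0$ be an $\eta/2$-net of the unit sphere of $H^*$ with at most $(5/\eta)^{n-1}$ elements. Say that a unit vector $w\in H$ *covers* $a$ if $|\langle a,w\rangle|\ge\eta$. For nonempty $\mathcal A\subseteq\mathcal A_0$, let $\omega(\mathcal A)$ be the largest fraction of $\mathcal A$ covered by one vector. Choose $\mathcal A$ minimizing this fraction, call the minimum $\omega>0$, and let $a$ be uniform on $\mathcal A$. It remains to bound $\omega$.

Cover $\mathcal A_0$ greedily. Each step covers at least a fraction $\omega$ of what remains, so the process ends with $m\le n\ln(5/\eta)/\omega$ vectors $w_i$. Every unit functional on $H$ has absolute value at least $\eta/2$ at some $w_i$. Hence $\operatorname{conv}\{\pm w_i\}\supseteq(\eta/2)(B\cap H)$.

The decomposition $x=sz+w$ now gives $B\subseteq(1+4/\eta)\operatorname{conv}\{\pm z,\pm w_i\}$. Therefore $N(\eta/5)\le m+1\le2n\ln(5/\eta)/\omega$. $\square$

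**LEMMA 5.4** *For every norm, $\tau\le1/9$ and $\kappa\le1/4$,*
$$Q(\tau,\epsilon,1)\ge\frac{N(\kappa/180)}{6n\ln(180/\kappa)} .$$

**PROOF.** Put $\lambda=9\tau\le1$ and $\eta=\kappa/36$. Take $a$ from Lemma 5.3, and a unit vector $e\in H$ with $\langle a,e\rangle=1$. Define
$$\begin{aligned}
V&=\{sz+w:\ \|w\|\le\lambda s\},\\
D&=\{sz+w\in V:\ \langle a,w\rangle\ge-\eta\lambda s\},\\
C&=\{sz+w\in V:\ \langle a,w\rangle\ge\eta\lambda s\}.
\end{aligned}$$

To bound the width, let $sz+w$ be within $\lambda/6$ of $z+\frac\lambda2e$. Then $|s-1|\le1/6$ and $\|w-\frac\lambda2e\|\le\lambda/3$. Hence $\|w\|\le5\lambda/6\le\lambda s$ and $\langle a,w\rangle\ge\lambda/6\ge\eta\lambda s$, so the point lies in $C$. As $\|z+\frac\lambda2e\|\le3/2$, the width of $C$ is at least $\lambda/9=\tau$.

Next let $x=sz+w\in D$ and $\beta=2\eta/(1+\eta)$. The point $sz+(1-\beta)w+\beta\lambda se$ lies in $C$, because $\beta-(1-\beta)\eta=\eta$. Its distance from $x$ is at most $2\beta\lambda s\le4\eta\lambda\|x\|=\epsilon\|x\|$. Thus $C\subseteq D\subseteq C^\epsilon$.

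Condition (H2) is automatic, since $D\subseteq V$. A point of $V\setminus D$ or of $C\setminus\{0\}$ has $w\ne0$ and $|\langle a,w\rangle|\ge\eta\|w\|$. So Lemma 5.3 gives (H1) and (H3), and Lemma 5.1 completes the proof. $\square$

## 6. Proofs of the main results

Theorem 3.2 is the combination of (4) and Lemma 5.4.

**PROOF OF THEOREM 3.1.** Part (iii) is Corollary 4.1.

*Upper bounds in (i) and (ii).* For $\kappa\le1/4$, inequality (4) and Lemma A.1 give $Q\le e^{(1+O(\kappa))\Lambda}\,\mathrm{poly}$. For $\kappa\ge1/4$ use Lemma 4.2. On that range the ratio $n\ln(1+4\kappa)/\Lambda$ is bounded, and it tends to $1$ as $\kappa\to\infty$.

*Lower bounds for $\kappa\ge8$.* In Lemma 5.2 take $\eta=1$, $\lambda=\epsilon/2\le1/4$ and $b=4/\kappa$. Then $\tau/b=\lambda/2$ and $\tau\le\lambda/4$. In the second inequality of (5), the left side is at least $0.99\lambda$ and the right side is at most $0.76\lambda$. Hence
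$$Q\ge\tfrac13(\kappa/4)^{n-2}.$$
The ratio $(n-2)\ln(\kappa/4)/\Lambda$ is bounded away from zero for $n\ge3$ and $\kappa\ge8$. It tends to $1$ as $\min\{n,\kappa\}\to\infty$. This proves (i) for $\kappa\ge8$, and the second case of (ii).

*Lower bound in (i) for $\kappa\le8$.* Take
$$b=\sqrt2\,\tau_0,\qquad M=\frac{1+1/b}{1/\sqrt2-\tau_0},\qquad\lambda=M\tau,\qquad\eta=\frac\kappa{9M}.$$
Then $\tau<b<1$, $\eta<1$ and $\eta\lambda=\epsilon/9$. Moreover,
$$\lambda\sqrt{1-\tau^2/b^2}\ \ge\ \frac\lambda{\sqrt2}\ =\ \tau_0\lambda+\tau+\frac\tau b\ \ge\ \tau\sqrt{1+\lambda^2}+\frac{\eta\tau}b .$$
So (6), with $\alpha=1/2$, gives $Q\ge ce^{cn\kappa^2}$ for some $c=c(\tau_0)>0$. This suffices, since $\Lambda\le n\kappa^2/2$.

*Lower bound in the first case of (ii).* Choose $\alpha$ with $\psi(\alpha)\ge1-\delta/4$, and put
$$b=e^{-1/(2\alpha)},\qquad\lambda=(1+\delta/8)\tau,\qquad\eta=\frac\kappa{1+\delta/4}.$$
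Then $\eta\lambda<\epsilon$. After division by $\tau$, the second inequality of (5) reads
$$(1+\delta/8)\sqrt{1-\tau^2/b^2}\ge\sqrt{1+\lambda^2}+\eta/b .$$
Since $b$ depends only on $\delta$, this holds, together with $\tau<b$, once $\tau$ and $\kappa$ are small enough in terms of $\delta$.

The minimum in (6) is at least $(1-\delta/4)/2$, and $\eta^2(n-1)\ge(1-\delta/2)n\kappa^2-1$. Therefore $Q\ge ce^{(1-\delta)n\kappa^2/2}\ge ce^{(1-\delta)\Lambda}$, with $c=c(\delta)>0$. $\square$

**PROOF OF COROLLARY 3.1.** By Theorem 3.1(i), tractability in (i) is equivalent to $\Lambda=O(\ln n)$, that is, to $\kappa^2=O(\ln n/n)$. Part (ii) follows from Theorem 3.2, using (F4) for the first claim and Lemma A.2 with $\eta=\kappa/180$ for the second. Part (iii) follows from Theorem 3.2 and Lemma A.3 when $q>1$. When $q=1$, we have $N(\eta)=n$ for all $\eta<1$. $\square$

## 7. Conclusions

The choice $\epsilon=\tau/4n$ in [4] is within a logarithmic factor of the best possible for finding a recession direction by sampling a norm-induced density. The testing problem itself allows more. For the Euclidean norm and widths bounded below $1/\sqrt2$, the enlargement can be increased by a factor of order $\sqrt{n\ln n}$, and no further. For widths at least $1/\sqrt2$, it can be taken to be $1/2$.

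We have not optimized the polynomial factors. We have also not determined the exact constant in the exponent when $\tau\in(0,1/\sqrt2)$ is fixed, or when $\epsilon/\tau$ stays bounded away from $0$ and $\infty$.

## Appendix A. Estimates for $N(\eta)$

The arguments here are standard and are included for completeness. The first is a random covering. The second uses the nearly orthogonal vectors of DeVore [7]. The third parallels the estimates behind the approximation of $\ell_q$ radii in [5, 9].

**LEMMA A.1** *For the Euclidean norm and $\eta\le3/8$, $N(\eta)=O(n^2\ln n)\,(1-\eta^2)^{-n/2}$.*

**PROOF.** Take a $\frac1{8n}$-net of the unit sphere with at most $(17n)^n$ points, and put $h=\eta+\frac1{8n}\le\frac12$. By (3), a uniformly random unit vector $v$ satisfies $\langle a,v\rangle\ge h$ for a given net point $a$ with probability at least
$$\omega=(1-h^2)^{n/2}/2n=\Omega\big((1-\eta^2)^{n/2}/n\big).$$
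By a union bound, $\lfloor n\ln(17n)/\omega\rfloor+1$ independent vectors cover every net point in this sense with positive probability. Such vectors satisfy (2). $\square$

**LEMMA A.2** *Let $\eta\in(0,1)$, let $P$ be a prime with $\sqrt n/2\le P\le\sqrt n$, and suppose that $k=\lfloor\eta P/2\rfloor\ge1$. Then some norm on $\mathbb R^n$ has $N(\eta)\ge P^k$.*

Such a prime exists for $n\ge4$ by Bertrand's postulate.

**PROOF.** For each polynomial $f$ of degree at most $k$ over $\mathbb F_P$, let $u_f\in\mathbb R^{P^2}\subseteq\mathbb R^n$ be the indicator of its graph, divided by $\sqrt P$. These are $P^{k+1}$ Euclidean unit vectors, with $0\le\langle u_f,u_g\rangle\le k/P\le\eta/2$ for $f\ne g$.

Let $B$ be the convex hull of the points $\pm u_f$ and of $(\eta/2)B_2$, so that $\|u_f\|_*=1$. Write $v\in B$ as $\sum_g t_gu_g+t_0y$, where $|y|\le\eta/2$ and $|t_0|+\sum_g|t_g|\le1$. Then $|\langle u_f,v\rangle|\le|t_f|+\eta/2$. This reaches $\eta$ for at most $2/\eta$ polynomials $f$. Hence $N(\eta)\ge(\eta/2)P^{k+1}\ge P^k$. $\square$

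**LEMMA A.3** *Consider the $\ell_q$ norm, $1<q\le\infty$, with conjugate exponent $q'$, and put $\theta=\min\{1/2,1/q'\}$. For integers $1\le j\le n$,*
$$N\big(\tfrac15(j/n)^\theta\big)=O(n^25^j),\qquad\text{and}\qquad N(\eta)\ge\tfrac12e^{j/2}\quad\text{if }\ 3(j/n)^\theta\le\eta<1 .$$

**PROOF.** *Lower bound.* Let $a=n^{-1/q'}\sigma$, where $\sigma$ is uniform in $\{\pm1\}^n$, and let $\|v\|_q\le1$. It suffices to show that $\Pr(|\langle a,v\rangle|\ge\eta)\le2e^{-j/2}$.

If $q\ge2$, then $|v|\le n^{1/2-1/q}$, and Hoeffding's inequality gives the bound $2e^{-n\eta^2/2}$. If $q<2$, the $j$ largest coordinates of $v$ contribute at most $j^{1/q'}$ to $|\langle\sigma,v\rangle|$. The remaining coordinates have squared Euclidean norm at most $j^{2/q'-1}$. By Hoeffding's inequality, they contribute more than $j^{1/q'}$ with probability at most $2e^{-j/2}$.

*Upper bound.* Let $\|a\|_{q'}=1$. If $q\le2$, split the coordinates into $\lceil n/j\rceil$ blocks of size at most $j$. In each block take a $\frac12$-net of the unit ball with at most $5^j$ points. On some block, $a$ has norm at least $(j/2n)^{1/q'}$. So some net point $v$ has $\langle a,v\rangle\ge\frac12(j/2n)^{1/q'}$.

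If $q>2$, split the coordinates into $j$ blocks of size at most $m=\lceil n/j\rceil$, and let $a_g$ be the restriction of $a$ to block $g$. Let $\Sigma\subseteq\{\pm1\}^n$ be the support of a $4$-wise independent family of uniform signs, with $|\Sigma|=O(n^2)$ [1]. For $\sigma\in\Sigma$ and $y$ in a $\frac12$-net of the unit ball of $\ell_q^j$, define $v\in B$ by $v_i=m^{-1/q}y_g\sigma_i$ for $i$ in block $g$.

For fixed $\sigma$, the best $y$ gives
$$\langle a,v\rangle\ge\tfrac12m^{-1/q}\big\|(\langle a_g,\sigma\rangle)_g\big\|_{q'} .$$
Comparing second and fourth moments gives $\mathbb E|\langle a_g,\sigma\rangle|\ge|a_g|/\sqrt3\ge m^{1/2-1/q'}\|a_g\|_{q'}/\sqrt3$. By Jensen's inequality, some $v$ satisfies $\langle a,v\rangle\ge1/(2\sqrt{3m})\ge\frac15\sqrt{j/n}$. $\square$
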